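# A short proof for isotonic $l_p$–regression on rooted trees

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let each of the $n$ vertices of a rooted tree carry a sample of real numbers, with $r$ numbers in all. We look for a function on the vertices, non–decreasing towards the root, that is closest to the data in the $l_p$–norm, $1\le p\le\infty$. Chepoi, Cogneau and Fichet solved this problem by a maximum violator algorithm. We give a short proof of their theorem: two explicit operations carry any isotonic function through a step of the algorithm without increasing its error. The argument is the same for all $p$ and needs no separate treatment of ties. The running time is $O(nr)$ when the best constant fit to $k$ numbers costs $O(k)$ operations, as it does for $p=1,2,\infty$.

*Key words:* Isotonic regression, $l_p$–norm, rooted tree, maximum violator algorithm.

*AMS subject classification:* 62J05.

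## 1 Introduction

Let $X=\{x_1,\dots,x_n\}$ be the vertex set of a rooted tree. A function $f:X\to\mathbb R$ is *isotonic* if its value at a vertex never exceeds its value at the parent of that vertex. Each $x_i$ carries a nonempty sample $y_{i1},\dots,y_{ir_i}$, and $r=\sum_i r_i$. The isotonic $l_p$–regression problem asks for an isotonic $f$ minimizing

$$D_p(f)=\Big[\sum_{i=1}^n\sum_{l=1}^{r_i}|y_{il}-f(x_i)|^p\Big]^{1/p}\quad(1\le p<\infty),\qquad D_\infty(f)=\max_{i,l}|y_{il}-f(x_i)|.$$

The classical methods repeatedly pool neighbouring vertices whose fitted values are in the wrong order. For $p=2$ they go back to Ayer et al. [1] on chains and to Thompson [14] on rooted trees; see the book [2]. The main result of Chepoi, Cogneau and Fichet [7, Proposition 1] is that pooling maximum violators solves the problem on rooted trees for every $1\le p\le\infty$, in $O(nr)$ operations. Faster algorithms are now available for $p=2$ [10], $p=1$ [12] and $p=\infty$ [13].

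For sums of more general losses, pooling has been justified on chains by Best, Chakravarti and Ubhaya [3], and on rooted trees by Yu and Xing [15], whose work is, after [7], the closest to this note. Other approaches use dynamic programming [9, 11], the Karush–Kuhn–Tucker conditions [6], or min–max formulas [5]. These three approaches also concern sums of losses, which leaves out $p=\infty$, and they lead to other algorithms or to descriptions of the optimum.

The proof in [7] first obtains an optimal solution by projection onto a cone. It then locates that solution by two small perturbations, and reaches the blocks to be pooled through the Cauchy mean value property and a second induction. The perturbations must decrease the error strictly, which can fail for $p=\infty$, since changing one value need not change a maximum.

Our proof dispenses with all of these steps. We take an *arbitrary* isotonic function, cut it off on a subtree at the level of the maximum violators, and lift those violators to the value of their parent. Every value that changes moves towards the best constant fit of its own block. No optimal solution is needed in advance, and the fit of a pooled block is never compared with the fits of its parts.

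The algorithm and the theorem belong to [7, 14]. Justifying a contraction by an exchange argument is an old device, used for instance in scheduling on trees [8]. The role of unimodal block errors is emphasized in [15], and truncation is familiar from the backward pass of [9, 11]. What we offer is the particular cut and lift, and the proof that results. Our step–by–step comparison is with [7]; we have not been able to make one with the proofs in [10, 14, 15].

## 2 Isotonic $l_p$–regression on a rooted tree

For a nonempty set $v\subseteq X$, let $e_v(t)$ be the $l_p$–norm of the vector $(y_{il}-t)$, taken over all observations at the vertices of $v$. The function $e_v$ is convex and tends to infinity with $|t|$, so it has a smallest minimizer $a_v$. We call $a_v$ the *centre* of $v$.

The algorithm works on a tree $T$ obtained from the given one by contracting edges. The vertices of $T$, called *blocks*, form a partition of $X$. We write $u\preceq w$ if $u$ belongs to the subtree of $T$ rooted at $w$, allowing $u=w$. A function $g$ on $T$ is identified with a function on $X$ that is constant on each block. It is isotonic on $T$ exactly when it is isotonic on $X$.

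We use only one property of the criterion:

**(M)** *$D_p(g)$ does not increase if values $g(v)$ are moved towards their centres $a_v$ without passing them.*

Indeed, $D_p(g)$ is the $l_p$–norm of the nonnegative numbers $e_v(g(v))$, $v\in T$. If $s$ lies between $t$ and $a_v$, convexity gives

$$e_v(s)\le\max\{e_v(t),e_v(a_v)\}=e_v(t).\tag{1}$$

The algorithm starts with one block for each vertex. An edge from a child $v$ to its parent $w$ is *violated* if $a_v\ge a_w$. While some edge is violated, choose a block $w$ such that

$$a:=\max\{a_u:u\preceq w\}\quad\text{is attained at a child of }w.\tag{$*$}$$

Let $S$ be the set of children of $w$ with centre $a$, and *pool* $w$ with the blocks of $S$ by contracting the edges between them. When no edge is violated, output the function $\hat f$ equal to $a_v$ on each block $v$.

**Proposition 1** *Let $1\le p\le\infty$. Whatever choices are made, the algorithm terminates, and $\hat f$ minimizes $D_p$ among all isotonic functions. It uses $O(nr)$ elementary operations together with computations of centres for samples of total size at most $nr$. Hence its cost is $O(nr)$ if the centre of $k$ numbers costs $O(k)$.*

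**Proof:** *Optimality.* Consider a step that pools $w$ with $S$, and let $g$ be any isotonic function on the current tree. Modify $g$ by two successive operations:

$$\begin{aligned}&\textit{cut:}&g(u)&:=\min\{g(u),a\}&&\text{for all }u\preceq w;\\&\textit{lift:}&g(v)&:=g(w)&&\text{for all }v\in S.\end{aligned}$$

The cut keeps $g$ isotonic, because it preserves the inequalities inside the subtree and can only lower the value at its root $w$. So does the lift, because it raises the value of each $v\in S$ just to that of its unique parent. The cut lowers a value $g(u)$ only to $a\ge a_u$, and the lift raises a value $g(v)$ only to $g(w)\le a=a_v$. By (M), the error has not increased. Moreover, $g$ is now constant on $S\cup\{w\}$, so it is an isotonic function on the next tree.

Doing this at every step turns any isotonic $f$ on $X$ into a function $g$ on the final tree with $D_p(g)\le D_p(f)$. By (M) again, $D_p(\hat f)\le D_p(g)$. Finally, $\hat f$ is isotonic because no edge of the final tree is violated.

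*Termination and cost.* If there are violated edges, take one farthest from the root, and let $w$ be its upper end. Centres increase along every upward path ending at a child of $w$, and some child has centre at least $a_w$. Thus $w$ satisfies $(*)$, and a step is possible. Each step reduces the number of blocks, so there are at most $n-1$ steps. One pass from the leaves finds all subtree maxima, and therefore all blocks satisfying $(*)$. This pass, the contraction and the union of the samples take $O(n+r)=O(r)$ operations per step. The initial centres involve $r$ numbers in all, and each step needs one new centre of at most $r$ numbers. $\square$

The selection rule of [7] is a special case of $(*)$. It requires that (i) $a_w$ be at most the largest centre of a child of $w$, and that (ii) every block strictly below a child $v$ of $w$ have centre less than $a_w$. These conditions imply $(*)$, and the pooled blocks, the stopping rule and the output are the same as above. Presumably $a_v$ was intended in place of $a_w$ in (ii), since the printed rule permits no step on the chain with observations $1,2,0$ from leaf to root. The amended conditions also imply $(*)$, and the block chosen in the termination argument satisfies them. Proposition 1 therefore covers the output under either reading.

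The proviso about centres is implicit in the bound of [7]: it is precisely the case $n=1$ of that bound. It holds with ordinary arithmetic and comparisons for $p=2$ and $p=\infty$, where the centre is the mean and the midrange respectively. It also holds for $p=1$, where the centre is the $\lceil k/2\rceil$th smallest observation, because an element of prescribed rank among $k$ numbers can be found in $O(k)$ time [4]. For other $p$, the one–variable minimization is treated as a subroutine.

## 3 Variants of the problem

### 3.1 Total orders

On a chain, violated edges may be pooled in any order, as is remarked in [7]. This too follows from (M). Let $v$ be the only child of $w$, let $a_v\ge a_w$, and let $g$ be isotonic. Replace both $g(v)$ and $g(w)$ by the point $t$ of $[g(v),g(w)]$ nearest to $a_v$. The function stays isotonic, and the value at $v$ moves towards $a_v$ without passing it. The value at $w$ changes only if $t<g(w)$, and then it is lowered to $t\ge a_v\ge a_w$. So this operation can replace the cut and lift in the proof of Proposition 1.

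### 3.2 Convex losses and prescribed values

Since the proof makes no small perturbations, it also applies when the admissible values are restricted, for example to the integers. Let $Z\subseteq\mathbb R$ be nonempty and closed, and let $h_1,\dots,h_n:\mathbb R\to\mathbb R$ be convex functions tending to $+\infty$ at both ends. Put

$$D(f)=\sum_{i=1}^n h_i(f(x_i)),\qquad e_v(t)=\sum_{x_i\in v}h_i(t),$$

or replace both sums by maxima. Let $a_v$ be the smallest minimizer of $e_v$ on $Z$.

**Proposition 2** *With these centres, the output of the algorithm of Section 2 minimizes $D$ among all isotonic functions $f:X\to Z$.*

**Proof:** Inequality (1) holds for every $t\in Z$, and $D(g)$ is the sum or the maximum of the numbers $e_v(g(v))$. Hence (M) holds for functions with values in $Z$. The cut and the lift assign only the values $a$ and $g(w)$, which belong to $Z$. The arguments for optimality and termination in Proposition 1 apply unchanged. $\square$
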